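\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}[defn]{Assumption}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{rem}[defn]{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vis}{\mathrm{Vis}}
\newcommand{\Vsafe}{V_{\mathrm{safe}}}

\title{Measuring the gap between safety and speed: a sharp asymptotic limit for line-of-sight planning in a planar Poisson forest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that cannot see behind obstacles is usually kept safe by holding a braking maneuver inside space that it has already seen.
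This raises two questions: how much speed does the guarantee cost, and could a better planner avoid the cost?
This work answers both for a point robot with acceleration bound $a$, an ideal line-of-sight sensor, and no computation delay.
The robot crosses a planar Poisson forest with tree radius $r$ and mean free path $\ell$, in the sparse limit $\Lambda=\ell/r\to\infty$.
With unlimited sensor range, on courses much longer than $\ell\ln\Lambda$, the best median speed of any planner with zero collision probability is $(2+o(1))\sqrt{a\ell\ln\Lambda}$.
A receding-horizon planner that is safe in every static environment attains this speed.
On courses of length between $\ell\Lambda$ and $\ell\Lambda^{O(1)}$, the effect of accepting a collision probability $\exp(-\Lambda^\gamma)$ is also determined.
For $0<\gamma<1$ the best speed is $\sqrt{a\ell}\,\Lambda^{(1-\gamma)/2+o(1)}$, and for $\gamma>1$ nothing is gained to first order.
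In this model, then, fail-safe planning is an asymptotically optimal way to be certain, but certainty itself costs a polynomial factor in speed.
\end{abstract}

\section{Introduction}

A mobile robot in an unknown environment learns about obstacles as it moves, so it plans over a receding horizon.
Such a planner can be made \emph{provably safe} by ending every plan with a stop in space known to be free.
Reachability-based Trajectory Design (RTD), due to Kousik, Vaskov, Bu, Johnson-Roberson and Vasudevan \cite{rtd}, does this with a low-dimensional family of trajectories, and counts occluded space as occupied.
Its authors argue that strict safety need not cost much performance, and support this with trials in random obstacle fields.

Trials can compare one planner with another, but not with all others.
The main \textbf{contribution} of this work is that comparison, in the standard model of a sparse planar random forest: the optimal speed under provable safety, including its leading constant, and the speed gained by giving up the guarantee.

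\subsection{Related Work}

\subsubsection{Fail-Safe Planning}
A safe robot must avoid inevitable collision states \cite{ics}.
RTD does so by braking within a reachable set, and gives a sufficient sensor horizon.
FASTER \cite{faster} plans through unknown space while keeping a backup in known space, and recent safety filters account for limited visibility \cite{seamlis}.
Janson, Hu and Pavone \cite{janson} study how optimality should be benchmarked for safe policies.
Richter, Vega-Brown and Roy \cite{richter} find empirically that a learned model of collision risk permits faster driving than a strict stopping constraint.
These works do not determine the best speed over all safe planners.

\subsubsection{Speed Limits}
Karaman and Frazzoli \cite{kf} prove that flight through an ergodic forest has a critical speed.
They bound it for a single integrator that knows the whole Poisson forest, and treat limited sensing range in \cite{kf2}.
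Choudhury, Scherer and Bagnell \cite{csb} extend the percolation approach to kinodynamic lattice planning, and Varshney \cite{varshney} studies flocks.
Falanga, Kim and Scaramuzza \cite{falanga} relate speed to perception latency for a single avoidance maneuver.
To our knowledge, no earlier result gives matching upper and lower speed bounds for safe planning under occlusion in a random forest.

\subsubsection{Probabilistic Tools}
Calka, Michel and Porret-Blanc \cite{calka} analyze the longest sightline from one fixed point of a Poisson forest.
Our proofs use several standard ideas: insertion tolerance and Peierls estimates \cite{grimmett}, path counting as for greedy lattice animals \cite{cggk}, and the second moment method.
The recovery procedure follows the spirit of the Bug algorithms \cite{bug}.
The distinction between zero and small risk parallels Shannon's distinction between zero-error and ordinary capacity \cite{shannon}.

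\subsection{Proposed Approach}

\subsubsection{Approach in Context}
As in \cite{rtd}, obstacles are static, safety is required in all environments, and performance is measured in a random one.
Our upper bounds do not assume that a planner keeps a braking maneuver, or that it uses any particular family of trajectories.

\subsubsection{Approach Overview}
A segment of length $h$ is free with probability about $e^{-h/\ell}$.
A moving sensor looks along about $\Lambda^2$ distinguishable lines, with one factor $\Lambda$ for direction and one for position.
The longest sightlines that it regularly finds therefore have length about $2\ell\ln\Lambda$.
We show that a safe robot cannot sustain a longer braking distance, because an unseen wall of trees has positive probability.
We then show how to move from one such exceptional sightline to the next at full speed, using each as a braking lane.
A robot that accepts some risk needs no braking lane, and can rely on having many ways to swerve.

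\subsection{Contributions}

This work makes \textbf{three contributions}, all for the model of Section \ref{sec:models} as $\Lambda\to\infty$.
\textbf{First}, it bounds the speed of every planner with zero collision probability.
\textbf{Second}, it gives a provably safe planner that matches this bound on long courses.
While cruising, that planner chooses from a two-parameter family of lanes, and its fail-safe maneuver is to brake in a straight line.
\textbf{Third}, for courses of polynomial length, it determines the tradeoff between small risk and speed up to logarithmic factors.

\subsection{Organization and Notation}

\subsubsection{Paper Structure}
Section \ref{sec:models} gives the model and the two main theorems.
Section \ref{sec:upper} derives the upper bounds.
Section \ref{sec:vis} gives a visibility criterion, which is used by the safe planner in Section \ref{sec:safe} and by the risk-tolerant planner in Section \ref{sec:risk}.
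The longer proofs are in the appendices.

\subsubsection{Notation}
The Lebesgue measure of $E\subset\R$ is $|E|$.
The letters $c$ and $C$ denote positive constants that may change between lines.
They may depend on the fixed parameters $\eta$ and $\kappa$ introduced below, and on nothing else.
An event holds \emph{with high probability} if its probability is $1-o(1)$, uniformly over the planners considered.
Throughout, $\Lambda$ is sufficiently large.

\section{Models and Main Results}\label{sec:models}

This section describes the robot and its environment, defines safety and speed, and states the results.

\subsection{Robot, Obstacles and Sensor}

\begin{assum}
The robot is a point $z=(x,y)\in\R^2$ that starts at rest at the origin.
A \emph{trajectory} is a $C^1$ curve $z:[0,\infty)\to\R^2$ whose velocity is $a$-Lipschitz.
\end{assum}

\begin{defn}
An \emph{environment} is an open set $O\subset\R^2$.
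A segment is \emph{free} if it misses $O$.
Given a sensor horizon $D\in(0,\infty]$, a \emph{sightline} is a free segment of length at most $D$.
At position $z$, the sensor reports the union $\Vis(z)$ of the sightlines with endpoint $z$.
The \emph{seen set} at time $t$ is $S(t)=\bigcup_{s\le t}\Vis(z(s))$.
\end{defn}

\begin{defn}
The \emph{Poisson forest} is the union of open discs of radius $r$, called trees, centered at the points of a Poisson process of intensity $\lambda$.
Its \emph{mean free path} is $\ell=1/(2\lambda r)$, and $\Lambda=\ell/r$.
\end{defn}

\subsection{Safety and Speed}

\begin{defn}
A \emph{planner} measurably assigns a trajectory to each environment and each value of an independent random seed.
It must be causal.
That is, if it produces $z$ in $O$, and $O'$ gives the same sensor reports at $z(s)$ for all $s\le t$, then with the same seed its trajectory in $O'$ agrees with $z$ on $[0,t]$.

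A \emph{collision} occurs if $0\notin O$ and $z(t)\in O$ for some $t$.
A planner is \emph{provably safe} if no environment and seed lead to a collision.
Its \emph{risk} is its collision probability in the Poisson forest.
\end{defn}

\begin{defn}
A planner \emph{achieves speed} $L/T$ on a course of length $L$ if, in the Poisson forest, with probability at least $1/2$ it reaches the line $x=L$ by time $T$ without having met $O$.
Let $V(L,\delta)$ be the supremum of the speeds achieved with risk at most $\delta$.
Let $\Vsafe(L)$ be the supremum for provably safe planners.
\end{defn}

Thus $\Vsafe(L)\le V(L,0)\le V(L,\delta)$.
Memory and computation are unrestricted.
The upper bounds below therefore also cover robots with latency, a narrower field of view, or further dynamic constraints.
The lower bounds use the model as stated.

\subsection{Main Results}

\begin{thm}\label{thm:main}
Let $B=\min\{D,\,2\ell\ln\Lambda\}$.
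Suppose that $\Lambda$, $D/\ell$ and $L/B$ tend to infinity, at any relative rates, with $D=\infty$ allowed.
Then
\[
\Vsafe(L)=(1+o(1))\sqrt{2aB}\qquad\text{and}\qquad V(L,0)=(1+o(1))\sqrt{2aB}.
\]
\end{thm}

So the rule that braking distance equals sensor horizon can be met until $D=2\ell\ln\Lambda$, far beyond the typical length $\ell$ of a sightline.
A longer horizon gives no first-order gain.

\begin{thm}\label{thm:risk}
Let $D=\infty$, fix $\kappa\ge1$, and suppose $\Lambda\le L/\ell\le\Lambda^\kappa$.
There are $c,C>0$, depending only on $\kappa$, such that the following hold as $\Lambda\to\infty$.
\begin{enumerate}
\item[(a)] If $C\ln\Lambda\le k\le\Lambda$, then
\[
\frac{c}{(\ln\Lambda)^{3/2}}\sqrt{\frac{a\ell\Lambda}{k}}\ \le\ V(L,e^{-k})\ \le\ C(\ln\Lambda)^{3/2}\sqrt{\frac{a\ell\Lambda}{k}}.
\]
\item[(b)] If $k/(\Lambda\ln^2\Lambda)\to\infty$, then $V(L,e^{-k})=(2+o(1))\sqrt{a\ell\ln\Lambda}$.
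\end{enumerate}
\end{thm}

For example, accepting a risk of $e^{-\sqrt\Lambda}$ for the whole course multiplies the optimal speed by $\Lambda^{1/4+o(1)}$.

\begin{rem}
Suppose $D=\infty$ and the robot is a disc of radius $\rho=O(r)$, with the sensor at its center.
Under the hypotheses of Theorem \ref{thm:main}, its optimal provably safe speed lies between $(1+\rho/r)^{-1/2}$ and $1$ times $(2+o(1))\sqrt{a\ell\ln\Lambda}$.
The upper bound holds because the center must avoid $O$.
For the lower bound, the $\rho$-neighborhood of a segment from $z$ is convex, so it misses $O$ exactly when it lies in $\Vis(z)$.
The robot can therefore simulate a point robot among obstacles inflated by $\rho$, and Theorem \ref{thm:main} applies with tree radius $r+\rho$.
\end{rem}

From here on, units are chosen so that $a=\ell=1$.
Then $r=1/\Lambda$ and $\lambda=1/(2r)$.
We write $H=\ln\Lambda$.

\section{Conditions Imposed by Safety}\label{sec:upper}

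This section derives the upper bounds in three steps.
A safe robot must have looked at every wall that it can no longer avoid.
A fast robot has therefore seen a long way.
Finally, long sightlines are too rare to support sustained speed.
The proofs are in Appendix \ref{app:upper}.

\subsection{Unseen Walls}

\begin{defn}
A set is \emph{inevitable} at time $t$ if every trajectory that agrees with $z$ on $[0,t]$ meets it.
Property $\W(b)$ states that, for every $t$, every segment of length at most $b$ that is inevitable at time $t$ is at distance less than $2r$ from $S(t)$.
\end{defn}

Let $\mathcal D$ be the disc of radius $\Lambda^{2\kappa+1}$ about the origin.

\begin{lem}\label{lem:wall}
\begin{enumerate}
\item[(a)] If the risk is zero, then almost surely on $\{0\notin O\}$, property $\W(b)$ holds for all $b$.
\item[(b)] There is $C_\kappa\ge1$ such that, if the risk is at most $e^{-k}$ and $k\ge C_\kappa(b\Lambda+1)H$, then with high probability $\W(b)$ holds for all segments in $\mathcal D$.
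\end{enumerate}
\end{lem}

\subsection{Long Sightlines}

Call $t$ a \emph{record time} if $x(t)=\max_{s\le t}x(s)$.
The next lemma makes no assumption on the lateral speed, which might have been built up in territory explored earlier.

\begin{lem}\label{lem:sight}
Let $t$ be a record time with $\dot x(t)\ge v>0$.
\begin{enumerate}
\item[(a)] Fix $0<\eta<1/10$. There is $C_\eta$ such that $\W(C_\eta v^2)$ implies the following.
For every $t'\in[t+(1-2\eta)v,\ t+(1-\eta)v]$, a sightline of length at least $(1-4\eta^2)v^2/2-2r$ ends within $C_\eta v^2+2r$ of $z(t')$.
\item[(b)] If $0<h\le v^2/64$ and $\W(16h^2/v^2)$ holds, then a sightline of length at least $h-2r$ ends within $2h+2r$ of $z(t+2h/v)$.
\end{enumerate}
In both parts, $\W$ is used only for a segment within distance $Ct^2$ of the origin.
\end{lem}

\begin{lem}\label{lem:rare}
For $h\ge3$, the probability that a free segment of length $h$ meets a given disc of radius $R$ is at most $C\Lambda^2h^3(R+h)^2e^{-h}$.
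\end{lem}

\subsection{Upper Bounds on Speed}

A long course contains sightlines much longer than $2H$, and a planner might steer toward them.
The proof of the next lemma shows that bounded acceleration leaves too few routes for this to help.

\begin{lem}\label{lem:upper}
The upper bounds in Theorems \ref{thm:main} and \ref{thm:risk} hold.
\end{lem}

\section{Seeing a Curved Path}\label{sec:vis}

Both planners must check curved paths before using them.
In a single scan, such a path crosses many shadows.
The next lemma says that the robot's own motion removes these shadows, unless trees crowd the path.

For $Y:\R\to\R$ and a finite set $\mathcal T$ of tree centers, define the \emph{crowding}
\[
\Psi(Y,\mathcal T)=\sum_{(x_i,y_i)\in\mathcal T}\min\Big\{1,\frac{r}{|y_i-Y(x_i)|}\Big\}.
\]

\begin{lem}\label{lem:vis}
Let $Y$ be $1$-Lipschitz and let $p=(\beta,Y(\beta))$.
Let $I\subset[-1,1]$ be an interval of length $\omega>0$.
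Suppose that for each $s\in I$, a segment of slope $s$ and length at most $D$ joins $p$ to a past position of the robot on its left.
Suppose that $I$ and the slopes of $Y$ on $(-\infty,\beta]$ lie in one interval of length $\theta$.
If $\mathcal T$ contains the center of every tree that meets these segments, and $\Psi(Y,\mathcal T)<\omega/(8\theta)$, then $p$ has been seen.
\end{lem}

\begin{proof}
Put $d_i=|y_i-Y(x_i)|$.
Since $\omega\le\theta$, every $d_i$ exceeds $8r$.
If tree $i$ meets the segment of slope $s$, then
\begin{equation}\label{eq:block}
|y_i-Y(\beta)-s(x_i-\beta)|<2r .
\end{equation}
If $x_i\ge\beta$, then $x_i\le\beta+r$ and $d_i\le4r$, which is excluded.
So $x_i<\beta$ and $d_i\le2r+\theta(\beta-x_i)$, which gives $\beta-x_i\ge d_i/(2\theta)$.
By \eqref{eq:block}, the slopes blocked by tree $i$ have measure at most $4r/(\beta-x_i)\le8\theta r/d_i$.
The total is at most $8\theta\Psi<\omega$, so one of the segments is free.
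\end{proof}

\section{Provably Safe Planning at the Speed Limit}\label{sec:safe}

This section proves the lower bound in Theorem \ref{thm:main}.
It describes the trajectories, then the online planner, and then the recovery from its rare stops.
The proofs of the two lemmas are in Appendix \ref{app:safe}.

\subsection{Lanes and Transfers}

Fix $0<\eta<1/10$ and set
\[
\eps=\Lambda^{-\eta},\qquad w=\eps^3,\qquad h=\min\{D,(2-9\eta)H\}-1,\qquad N=2\big\lceil\min\{H^2,\sqrt{Lh}\}\big\rceil .
\]
Then $h$, $N/h$ and $L/N$ tend to infinity, and eventually $h\ge(1-5\eta)B$.

Consider the zigzag with height $0$ at even integers and $\eps^2$ at odd integers.
Let $G_n$ be the affine function that agrees with it on $[n,n+1]$.

\begin{defn}
A \emph{lane at station} $n$ is the graph over $[n-2\eps,n+h]$ of an affine function $g$ such that the values of $g-G_n$ at $n$ and $n+h$ lie in $(r/\eps)\Z\cap[-w,w]$.
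\end{defn}

Let $g$ and $\tilde g$ be lanes at stations $n-1$ and $n$.
Since $|G_n-G_{n-1}|=2w|x-n|/\eps$, they cross within $[n-2\eps,n+2\eps]$.
On $[n+2\eps,n+3\eps]$ we have $2w\le|\tilde g-g|\le8w$.
Every lane has length at most $D$.
So \emph{a robot that follows $g$ up to $x=n+2\eps$ learns exactly which lanes at station $n$ are free.}

Let $\chi(u)=\sin^{2H}(\pi u/2)$ on $[0,1]$, extended by $0$ on the left and $1$ on the right.
The \emph{transfer} from $g$ to $\tilde g$ is the graph over $[n+2\eps,n+3\eps]$ of
\begin{equation}\label{eq:transfer}
Y=g+f,\qquad f(x)=\chi\Big(\frac{x-n}{\eps}-2\Big)\big(\tilde g(x)-g(x)\big).
\end{equation}
The function $Y$ is $C^1$, with $|Y'|\le CH\eps^2$ and $|Y''|\le CH^2\eps$ almost everywhere.

\subsection{Online Planning}

The course is divided into \emph{legs} by the waypoints $P_i=(iN,0)$, $i\in\Z$.

\begin{alg}\label{alg:leg}
The robot is at rest at $P_i$. Put $n_0=iN$.
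\begin{enumerate}
\item If $\{n_0\}\times[-w,w]$ is free, traverse it. Choose a free lane $g_{n_0}$ at station $n_0$ uniformly at random, and stop on it.
\item Move forward with $\dot x^2=2(1-\eta)\min\{x-n_0,\ h-2,\ n_0+N-x\}$.
\item For $n=n_0+1,\dots,n_0+N-1$, follow $g_{n-1}$ to $x=n+2\eps$. Choose a free lane $g_n$ at station $n$ uniformly at random. If the transfer to $g_n$ lies in the seen set, take it.
\item After stopping at $x=n_0+N$, move vertically to $P_{i+1}$ if that segment is free.
\end{enumerate}
The leg \emph{fails} if a test fails or no lane is free.
In that case the robot, if moving, brakes along its current lane with $\ddot x=-(1-\eta)$.
It then returns to $P_i$ by reversing its motion in time.
\end{alg}

These motions are feasible, because $|\ddot x|\le1-\eta$, $\dot x^2\le4H$, and $\ddot y=Y''\dot x^2+Y'\ddot x=o(1)$.
They are also safe in every environment.
The robot uses only segments and transfers that it has seen to be free.
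If it must brake on a lane of station $n$, it starts at $x=n+1+2\eps$ and stops within $h-2$, before the lane ends.
A successful leg takes time at most
\begin{equation}\label{eq:leg}
t_{\mathrm{leg}}=(1+o(1))\,N/\sqrt{2(1-\eta)h},
\end{equation}
and a failed one at most $2t_{\mathrm{leg}}$.

\begin{lem}\label{lem:leg}
For each fixed $i$, let $F_i$ be the event that Algorithm \ref{alg:leg}, run from $P_i$ with its own seed, would fail in the Poisson forest.
Then $\Prob(F_i)\le\Lambda^{-\eta/2}$.
\end{lem}

\subsection{Recovery}

On a long course some legs do fail.
Let $b_0$ be the reciprocal of a large fixed integer.
Form a graph on $b_0\Z^2$ whose edges are the free lattice edges and the legs completed so far.
At a vertex, the robot sees which incident lattice edges are free.
It can traverse each from rest to rest in constant time, and it can repeat a completed leg in either direction.

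After a failure at $P_i$, the robot runs depth-first searches of this graph from $P_i$, within the squares of half-side $N,2N,4N,\dots$ centered there.
On reaching a waypoint of index greater than $i$, it resumes Algorithm \ref{alg:leg}.
This procedure is safe in every environment as well.

\begin{lem}\label{lem:recover}
There is an event of probability at least $9/10$ on which every recovery ends.
On this event, a recovery from $P_i$ takes time at most $CR_i^2$, where the $R_i$ are random variables with $\E R_i^4\le CN^4$.
\end{lem}

\subsection{Proving the Speed Limit}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The planner just described is provably safe, and it attempts each leg at most once.
On the event of Lemma \ref{lem:recover}, it finishes by time
\[
\sum_{0\le i<\lceil L/N\rceil}\Big(t_{\mathrm{leg}}+\mathbf 1_{F_i}\,(t_{\mathrm{leg}}+CR_i^2)\Big).
\]
By the Cauchy--Schwarz inequality, the second part of each summand has expectation at most $CN^2\Lambda^{-\eta/4}=o(1)$.
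By Markov's inequality, the sum is $(1+o(1))(L/N)t_{\mathrm{leg}}$ with high probability.
Now \eqref{eq:leg} gives $\Vsafe(L)\ge(1-o(1))\sqrt{2(1-\eta)(1-5\eta)B}$.
Since $\eta$ is arbitrary, this and Lemma \ref{lem:upper} prove the theorem.
\end{proof}

\section{Planning with Small Risk}\label{sec:risk}

This section proves the lower bounds in Theorem \ref{thm:risk}.
The one in (b) follows from Theorem \ref{thm:main}, and so does the one in (a) when $k\ge\Lambda/H^3$.
Assume therefore that $(\kappa+1)H\le k\le\Lambda/H^3$.
The planner below keeps no braking maneuver.
It stays feasible by keeping at least half of its next choices available.

\subsection{Weaving Trajectories}

For a small absolute constant $c_1$, set
\[
\Delta=c_1/H,\qquad w=kr/\Delta,\qquad \Xi=r\Z\cap[-w,w].
\]
Then $r\ll w\ll\Delta$.
\emph{Window} $n$ is the interval $[n\Delta,(n+1)\Delta]$.
For $\xi,\xi'\in\Xi$, let $\Gamma_n(\xi,\xi')$ be the graph over window $n$ of
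\[
Y\big((n+u)\Delta\big)=4w\sin2\pi u+\frac{1+\cos\pi u}{2}\,\xi+\frac{1-\cos\pi u}{2}\,\xi',\qquad 0\le u\le1 .
\]
The first term moves the sensor from side to side.
The curves $\Gamma_n(\xi_n,\xi_{n+1})$ join into a $C^1$ graph with $|Y|\le5w$, $|Y'|\le30w/\Delta$ and $|Y''|\le Cw/\Delta^2$.
The robot can follow any such graph with $|\ddot x|\le1/4$ and $0\le\dot x\le v$, where
\[
v^2=c\,\Delta^2/w=c\,c_1^3\,\Lambda/(kH^3).
\]

The robot first traverses $\{0\}\times[-6w,6w]$.
If this segment is not free, which has probability $o(1)$, it stays at the origin forever.
Otherwise it moves to $(0,\xi_0)$ and follows the graph.
It accelerates to $\dot x=v$, passes $x=L$, and slows to rest.
It reaches $x=L$ by time $CL/v$ and uses at most $\Lambda^{\kappa+1}\le e^k$ windows.

\subsection{Persistent Feasibility}

Let $\mathcal T_n$ be the set of tree centers in $[(n-3)\Delta,(n+2)\Delta]\times[-7w,7w]$.
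Its size is Poisson with mean $35k$, so it exceeds $70k$ with probability at most $e^{-10k}$.

\begin{lem}\label{lem:many}
Suppose $\mathcal T_n$ has at most $70k$ points.
Suppose the robot has traversed window $n-2$ along any of the curves above or, if $n\in\{0,1\}$, has traversed the initial segment.
Then $\Gamma_n(\xi,\xi')$ lies in the seen set for more than $3/4$ of the pairs in $\Xi^2$.
\end{lem}

\begin{proof}
Extend $Y$ outside window $n$ by constants, and let $p=(\beta,Y(\beta))$ with $\beta$ in that window.

If $n\ge2$, the robot had height at least $3w$ at $u=1/4$ in window $n-2$, and at most $-3w$ at $u=3/4$.
The horizontal distances from these two positions to $p$ are $X$ and $X-\Delta/2$, with $7\Delta/4\le X\le11\Delta/4$.
Since $Y(\beta)\ge-5w$, the two slopes to $p$ differ by at least
\[
\frac{Y(\beta)+3w}{X-\Delta/2}-\frac{Y(\beta)-3w}{X}\ \ge\ \frac{8w}{X}-\frac{2w}{X-\Delta/2}\ \ge\ \frac w\Delta .
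\]
The positions in between supply all intermediate slopes, and these are at most $8w/\Delta$ in absolute value.
If $n\le1$, use the slopes of absolute value at most $w/(2\Delta)$, which lead to the initial segment.
(Points with $\beta=0$ lie on that segment.)
By Lemma \ref{lem:vis} with $\omega=w/\Delta$ and $\theta=60w/\Delta$, the whole curve has been seen if $\Psi(Y,\mathcal T_n)<1/480$.

Now take $(\xi,\xi')$ uniformly at random.
At each abscissa, one of the two has coefficient at least $1/2$ in $Y$.
Given the other, the value of $Y$ is uniform on $|\Xi|$ points spaced at least $r/2$ apart.
Summing a harmonic series, each tree contributes at most $CH/|\Xi|\le CHr/w$ to the mean of $\Psi$.
That mean is thus at most $70k\cdot CHr/w=70Cc_1$.
For small $c_1$, Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Except with probability $e^{-9k}$, all the relevant sets $\mathcal T_n$ have at most $70k$ points.
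It suffices to avoid collision on this event; elsewhere the planner may choose arbitrarily when its rule has no solution.

Call $\xi$ \emph{good for window} $n$ if $\Gamma_n(\xi,\xi')$ lies in the current seen set for at least half of the $\xi'\in\Xi$.
A good value stays good, since the seen set only grows.
When Lemma \ref{lem:many} applies to window $n$, more than half of $\Xi$ is good for it.

Choose $\xi_0$ good for window $0$.
Suppose the robot is at $x=n\Delta$, with $\xi_n$ good for window $n$.
At least half of the values $\xi_{n+1}$ give a seen curve $\Gamma_n(\xi_n,\xi_{n+1})$.
By Lemma \ref{lem:many}, more than half are good for window $n+1$.
The robot chooses the least value with both properties.
By induction it never leaves the seen set.
So $V(L,e^{-k})\ge cv$, and Lemma \ref{lem:upper} gives the upper bounds.
\end{proof}

\section{Conclusion}

For an acceleration-limited point robot with ideal line-of-sight sensing of unlimited range, provable safety limits the speed on long courses through a sparse planar Poisson forest to $(2+o(1))\sqrt{a\ell\ln\Lambda}$.
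A receding-horizon planner with a straight braking maneuver reaches this limit, so the fail-safe architecture loses nothing to first order.
The requirement of zero risk does lose a polynomial factor, compared with a planner that has the same sensor and a very small risk.

Several questions remain open: the logarithmic factors in Theorem \ref{thm:risk}(a), the constant for a footprint comparable to the trees, the effect of latency on the lower bounds, and the three-dimensional problem.
The results are asymptotic, and the planners have not been tuned for moderate $\Lambda$.

\appendix

\section{Proofs from Section \ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:wall}}

Tile the plane by half-open squares of side $r/2$.
A tree centered in a square covers that square.
The number $N_Q$ of centers in a square $Q$ is Poisson with mean $\mu=r/8$.

Let $U$ be a union of $m$ squares.
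Let $A_U$ be the event that $0\notin O$ and that, at some time $t$, the set $U$ is inevitable and at distance greater than $r$ from $S(t)$.
Form $O'$ by adding one tree with an independent uniform center in each square of $U$.
On $A_U$, the added trees miss $S(t)$.
So they leave the origin free and change no sensor report up to time $t$.
By causality, the trajectory in $O'$ agrees with $z$ on $[0,t]$.
It therefore meets $U\subset O'$, and a collision occurs.

Since $\Prob(N_Q+1=j)=(j/\mu)\Prob(N_Q=j)$, the enlarged point process has density $\prod_{Q\subset U}N_Q/\mu$ with respect to the original one.
This density has second moment $(1+1/\mu)^m\le(9\Lambda)^m$.
If the risk is at most $\delta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:insert}
\Prob(A_U)\le\delta^{1/2}(9\Lambda)^{m/2}.
\end{equation}

Suppose $0\notin O$ and a segment violates $\W(b)$.
Then $A_U$ holds for the union $U$ of the squares that it meets, and there are at most $m=3b\Lambda+3$ of these.
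Part (a) follows from \eqref{eq:insert}, because there are only countably many $U$.

For (b), the squares met by a segment form a chain in which consecutive squares touch.
Segments in $\mathcal D$ thus give at most $C\Lambda^{4\kappa+4}9^m$ sets $U$.
The union bound $C\Lambda^{4\kappa+4}9^m(9\Lambda)^{m/2}e^{-k/2}$ is $o(1)$ when $C_\kappa$ is large.
Also $\Prob(0\in O)=o(1)$. \qed

\subsection{Proof of Lemma \ref{lem:sight}}

Every trajectory that agrees with $z$ on $[0,t]$ satisfies
\begin{equation}\label{eq:forced}
x(t+\sigma)\ge x(t)+v\sigma-\sigma^2/2\qquad(\sigma\ge0).
\end{equation}

\emph{Claim.}
Let $t'>t$, $h>0$, $\nu=|\dot z(t')|>0$ and $\sigma_1=2h/\nu$.
Suppose that $t'-t<\nu$, that $\sigma_1\le\nu/2$, and that $v\sigma-\sigma^2/2\ge h$ for $t'-t\le\sigma\le t'-t+\sigma_1$.
Then $\W(\sigma_1^2)$ gives a sightline of length at least $h-2r$ ending within $h+\sigma_1^2/2+2r$ of $z(t')$.

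To prove this, let $e=\dot z(t')/\nu$.
Every continuation from time $t'$ reaches the line $\{p:(p-z(t'))\cdot e=h\}$ within time $\sigma_1$.
It first does so within $\sigma_1^2/2$ of $z(t')+he$.
Let $J$ be the smallest closed segment containing all these first crossing points.
Then $J$ is inevitable at time $t'$ and has length at most $\sigma_1^2$.
By \eqref{eq:forced}, it lies in the half-plane $x\ge x(t)+h$.

By $\W(\sigma_1^2)$, some point $p$ within $2r$ of $J$ is visible from $z(s)$ for some $s\le t'$.
If $s\le t$, then $x(s)\le x(t)$, so $|p-z(s)|\ge h-2r$.
On $[t,t']$ we have $\dot z\cdot e\ge\nu-(t'-t)>0$.
So if $s>t$, then $(z(s)-z(t'))\cdot e\le0$, and again $|p-z(s)|\ge h-2r$.
This proves the claim.

For (a), put $h=(1-4\eta^2)v^2/2$ and $K=1+2/\eta$.
Then $v\sigma-\sigma^2/2\ge h$ for $(1-2\eta)v\le\sigma\le v$.
If $|\dot z(t)|>Kv$, then $\nu\ge2v/\eta$ and $\sigma_1\le\eta v/2$, so the claim applies.
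If $|\dot z(t)|\le Kv$, every continuation from time $t$ stays within $(K+1)v^2$ of $z(t)$ for time $v$, and reaches abscissa $x(t)+h$ in that time.
So a vertical segment of length $2(K+1)v^2$ at that abscissa is inevitable at time $t$.
A point within $2r$ of it has been seen from a position with abscissa at most $x(t)$.
This gives the required sightline.

For (b), apply the claim with $t'=t+2h/v$.
Here $\nu\ge v/2$ and $\sigma_1\le4h/v\le v/16$.
For $2h/v\le\sigma\le6h/v$ we have $v\sigma-\sigma^2/2\ge v\sigma/2\ge h$, as needed.

Finally, the robot starts at rest, so $v\le t$.
The segments used therefore lie within $Ct^2$ of the origin. \qed

\subsection{Proof of Lemma \ref{lem:rare}}

Take directions spaced at most $r/h^2$ apart.
For each direction, take a grid with spacing $1$ along it and $r/h$ across it.
At each grid point, center a rectangle aligned with that direction, of length $h-2$ and width $2r(1-2/h)$.

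Given a segment of length $h$, choose the nearest direction and then the grid point nearest its midpoint.
The resulting rectangle lies in the open $r$-neighborhood of the segment.
If the segment is free, the rectangle contains no tree center.
For a given rectangle, this has probability $\exp(-(h-2)(1-2/h))\le e^{4-h}$.
Segments that meet the disc give at most $C(h^2/r)(R+h)^2(h/r)$ rectangles, and a union bound finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:upper}}

\emph{Theorem \ref{thm:main}.}
Consider a planner with zero risk.
By Lemma \ref{lem:wall}(a), we may assume $\W(b)$ for all $b$.
Fix $0<\eta<1/10$ and put
\[
v_j=2^j(1+2\eta)\sqrt{2B},\qquad h_j=4^j(1+2\eta)B,\qquad T=\frac{L}{(1+2\eta)v_0}.
\]
Let $E_j$ be the closed set of record times in $[0,T]$ at which $\dot x\ge v_j$.
Almost everywhere, the running maximum of $x$ has derivative $\dot x$ at record times and $0$ at other times.
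Hence
\[
\max_{t\le T}x(t)\le v_0T+\sum_{j\ge0}v_j|E_j|.
\]
We show that, with high probability,
\begin{equation}\label{eq:Ej}
|E_j|\le\eta\,3^{-j-1}T\qquad\text{for all }j\ge0 .
\end{equation}
Then $\max_{t\le T}x(t)\le(1+\eta)v_0T<L$.
So $V(L,0)\le(1+2\eta)^2\sqrt{2B}$, which suffices.

We have $(1-4\eta^2)(1+2\eta)^2\ge1+3\eta$.
Lemma \ref{lem:sight}(a) with $v=v_j$ therefore gives a sightline of length at least $h_j$ for each time in $E_j$.
If $B=D$, no sightline is that long, and every $E_j$ is empty.
So assume $B=2H$.

Fix $j$, and write $v=v_j$ and $n=T/v$.
If $n<1$, then $E_j$ is empty, so assume $n\ge1$.
Sample the trajectory at the multiples of $\eta v$ in $[0,2T]$, and round the samples to $v^2\Z^2$.
There are at most $Cn$ samples.
Before rounding, their second differences have norm at most $\eta^2v^2$.
After rounding, the second differences therefore take boundedly many values.
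Since the robot starts at rest, the rounded sequence belongs to a deterministic list of at most $C^n$ sequences.

Suppose \eqref{eq:Ej} fails for this $j$, and let $A$ be a large constant.
Choose $t_1<\dots<t_q$ in $E_j$ with $|E_j\cap[t_i,t_{i+1}]|=Av$ and
\[
q\ge|E_j|/(Av)\ge c\,3^{-j}n .
\]
Choose a sampling time $t_i'$ in $[t_i+(1-2\eta)v,\ t_i+(1-\eta)v]$.
Since $\dot x\ge0$ on $[t_i,t_i+v]$, each $t_i'$ is a record time.
Therefore
\[
x(t'_{i+1})-x(t'_i)\ \ge\ v\,|E_j\cap[t_i',t_{i+1}]|\ \ge\ (A-1)v^2 .
\]
By Lemma \ref{lem:sight}(a), and since $h_j\le v^2$, the disc of radius $(C_\eta+3)v^2$ about the rounded value of $z(t_i')$ contains a free segment of length $h_j$.
For $A$ large, these $q$ discs are more than $2r$ apart.

For fixed discs that are this far apart, the events of containing such a segment are independent.
Since $h_j=(2+4\eta)4^jH$, Lemma \ref{lem:rare} bounds the probability of each by
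\[
C\Lambda^2h_j^5e^{-h_j}\le\exp(-\eta4^jH).
\]
Sum over the rounded sequences and over the at most $2^{Cn}$ subsets of sampling times.
The probability that \eqref{eq:Ej} fails for $j$ is at most
\[
C^n\exp\big(-c(4/3)^jHn\big)\le\exp\big(-c(4/3)^jH/2\big).
\]
The sum of these bounds over $j$ is $o(1)$.

\medskip
\emph{Theorem \ref{thm:risk}(b).}
All record times considered are at most $L\le\Lambda^\kappa$, so the segments used in Lemma \ref{lem:sight} lie in $\mathcal D$.
So do the far endpoints of the resulting sightlines.
By Lemma \ref{lem:rare}, with high probability no free segment of length $h_*=(4\kappa+5)H$ meets $\mathcal D$.

Choose a constant $j_0$ with $h_{j_0}\ge h_*$.
Since $v_{j_0}^2=O(H)$ and $k/(\Lambda H^2)\to\infty$, Lemma \ref{lem:wall}(b) gives $\W(C_\eta v_{j_0}^2)$ in $\mathcal D$ with high probability.
Then $E_{j_0}$ is empty, and hence so is $E_j$ for all $j\ge j_0$.
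For $j<j_0$, the preceding argument applies unchanged.

\medskip
\emph{Theorem \ref{thm:risk}(a).}
Let $k\ge2C_\kappa H$, and put
\[
b=\frac{k}{2C_\kappa\Lambda H}\le1,\qquad h=h_*+1,\qquad v=\frac{4h}{\sqrt b}.
\]
With high probability, $\W(b)$ holds in $\mathcal D$ and no free segment of length $h_*$ meets $\mathcal D$.
Since $v^2\ge64h$, Lemma \ref{lem:sight}(b) then excludes any record time $t\le L/(2v)$ with $\dot x(t)\ge v$.
So the robot advances at most $L/2$ by time $L/(2v)$.
Hence $V(L,e^{-k})\le2v\le C\sqrt{\Lambda H^3/k}$. \qed

\section{Proofs from Section \ref{sec:safe}}\label{app:safe}

\subsection{Proof of Lemma \ref{lem:leg}}

\emph{There are many free lanes.}
A lane $g$ is free exactly when its open $r$-neighborhood $U_g$ contains no tree center.
This has probability $\pi_g\ge e^{-h-1}$.
For two lanes,
\begin{equation}\label{eq:pair}
\Prob(g\text{ and }\tilde g\text{ are free})=\pi_g\pi_{\tilde g}\exp\big(\lambda\,\mathrm{area}(U_g\cap U_{\tilde g})\big).
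\end{equation}
The area is at most $4r$ times the measure of the abscissae of $U_g$ at which $|g-\tilde g|<4r$.

Let $Z_n$ be the number of free lanes at station $n$.
There are at least $(w\eps/r)^2=\Lambda^{2-8\eta}$ lanes, so $\E Z_n\ge\Lambda^\eta=1/\eps$.
Two distinct lanes at station $n$ differ by at least $r/\eps$ at $x=n$ or at $x=n+h$.
If they come within $4r$ of each other, their slopes therefore differ by at least $cr/(\eps h)$.
So the exponent in \eqref{eq:pair} is at most $Ch\eps$.
Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Prob(Z_n<\tfrac12\E Z_n)\le4\big(\eps+e^{Ch\eps}-1\big)\le CH\eps .
\end{equation}
Lanes at consecutive stations have slopes that differ by at least $\eps^2$.
For them the exponent is $O(r/\eps^2)=o(1)$, so \eqref{eq:pair} is at most $2\pi_g\pi_{\tilde g}$.

\medskip
\emph{Most transfers are seen.}
Fix lanes $g$ and $\tilde g$ at stations $n-1$ and $n$, and let $Y=g+f$ be as in \eqref{eq:transfer}.
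Let $\mathcal T$ be the set of centers with $n-\eps\le x\le n+4\eps$ and $|y-Y(x)|\le1$.
We claim that if $\Psi(Y,\mathcal T)<c/H$, then the transfer is seen from the part of $g$ over $[n,n+2\eps]$.

Let $p=(\beta,Y(\beta))$ lie on the transfer.
Note that $f$ has constant sign and $|f|$ is nondecreasing.
If $|f(\beta)|\le r$, the chord from the start of the transfer to $p$ stays within vertical distance $r$ of $Y$.
A tree meeting this chord would have its center within vertical distance $3r$ of $Y$, which would give $\Psi\ge1/3$.
So the chord is free.

Suppose instead that $|f(\beta)|>r$, and put $u=(\beta-n)/\eps-2$.
Then $\chi(u)\ge r/(8w)\ge e^{-H}$.
For $u'\le u$,
\[
\chi'(u')\le\pi H\chi(u)^{1-1/(2H)}\le\pi\sqrt e\,H\chi(u).
\]
The slopes of the two lanes differ by at most $3w/\eps$, and $|f(\beta)|\ge2w\chi(u)$.
It follows that $|f'|\le CH|f(\beta)|/\eps$ on $(-\infty,\beta]$.
For $x\in[n,n+\eps]$, the slope from $(x,g(x))$ to $p$ differs from the slope of $g$ by $f(\beta)/(\beta-x)$.
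These differences are at most $|f(\beta)|/\eps$ in absolute value, and they fill an interval of length at least $|f(\beta)|/(6\eps)$.
So Lemma \ref{lem:vis} applies with $\theta/\omega\le CH$, and the claim follows.

Conditioning on both lanes being free simply removes the Poisson points in $U_g\cup U_{\tilde g}$.
The conditional mean of $\Psi$ is therefore at most
\[
\lambda\cdot5\eps\int_{-1}^1\min\{1,r/|d|\}\,\mathrm dd=5\eps(1+H).
\]
Call the pair \emph{crowded} if $\Psi\ge c/H$.
By Markov's inequality, the probability that both lanes are free and the pair is crowded is at most $CH^2\eps\,\pi_g\pi_{\tilde g}$.

\medskip
\emph{The chosen transfers are seen.}
Given the forest, we may draw all the $g_n$ in advance, independently and uniformly from the free lanes whenever these exist.
The probability that $Z_{n-1}$ and $Z_n$ are at least half their means, and that $(g_{n-1},g_n)$ is crowded, is at most
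\[
\frac{4}{\E Z_{n-1}\,\E Z_n}\sum_{g,\tilde g}CH^2\eps\,\pi_g\pi_{\tilde g}=4CH^2\eps .
\]
The vertical segments of half-length $w$ at the two ends of the leg are blocked with probability $O(w+r)$.
Combining this with \eqref{eq:cheb} and summing over stations gives $\Prob(F_i)\le CNH^2\eps\le\Lambda^{-\eta/2}$. \qed

\subsection{Proof of Lemma \ref{lem:recover}}

Call a closed lattice cell \emph{bad} if one of its four edges is not free.
This has probability at most $8b_0$, and cells that do not touch are independent.
A \emph{cluster} is a connected component of the union of the bad cells.
Any $m$ cells include at least $m/4$ that do not touch one another.
A given cell belongs to at most $C^m$ connected sets of $m$ cells.
Hence
\begin{equation}\label{eq:peierls}
\Prob(\text{a given cell lies in a cluster of at least }m\text{ cells})\le(Cb_0^{1/4})^m,
\end{equation}
with $C$ independent of $b_0$.

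A cluster \emph{straddles} a point $P$ of the $x$-axis if it meets both closed half-axes that start at $P$.
Call a waypoint \emph{clear} if no cluster straddles it.
A straddling cluster of $m$ cells contains one of the $O(m)$ cells along the axis nearest to $P$.
By \eqref{eq:peierls}, we can fix $b_0$ so that clusters are finite and each waypoint is clear with probability at least $9/10$.

Let $P_-$ be the last clear waypoint of index at most $i$, and $P_+$ the first of index greater than $i$.
Take the union of $[P_-,P_+]$ with the clusters that meet it, and fill in the bounded components of its complement.
Call the result $K_i$, and let $R_i$ be its diameter.

\emph{Moments.}
For $m\ge1$, consider the waypoints $P_{i+m},P_{i+2m},\dots,P_{i+m^2}$.
The events that they are straddled by a cluster of diameter less than $mN/4$ are independent, and each has probability at most $1/10$.
The same holds to the left of $P_i$.
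By \eqref{eq:peierls}, the probability that a larger cluster straddles some point of $[P_{i-m^2},P_{i+m^2}]$ is at most $Cm^2Ne^{-cmN}$.
So $\Prob(R_i>3m^2N)\le Ce^{-cm}$, which gives $\E R_i^4\le CN^4$.

\emph{Connectivity.}
Work on the event that the origin is clear and all $R_i$ are finite.
The set $K_i$ is a connected finite union of cells and edges, with connected complement.
So its boundary is connected.
Each boundary edge belongs to a cell outside $K_i$.
That cell is not bad, since otherwise its cluster would meet $[P_-,P_+]$.
So every boundary edge is free.
Since $P_-$ and $P_+$ are clear, $K_i$ meets the axis exactly in $[P_-,P_+]$, and both points lie on its boundary.

Suppose a recovery starts at $P_i$.
The robot came there from the origin along a path in the search graph.
Follow this path backward for as long as its vertices stay in $K_i$.
If we reach the origin, then the origin is $P_-$.
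If the next step is a lattice edge that leaves $K_i$, we are on the boundary of $K_i$.
If it is a leg that leaves $K_i$, we are at $P_-$ or $P_+$, because legs join consecutive waypoints.
In every case, $P_i$ is joined to the boundary, and hence to $P_+$, through vertices of $K_i$.

The search therefore ends, at the latest, in the first square of half-side at least $R_i$.
A square of half-side $R\ge N$ contains $O(R^2)$ lattice edges and $O(R/N)$ legs, so searching it takes time $O(R^2)$.
Summing over the doubling squares gives the bound $CR_i^2$. \qed

\end{document}
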